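# Geometrical Concept Learning with Few Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an absolute constant factor, how many halfspaces the hypotheses of a learner must have if it is to identify an intersection of $k$ halfspaces over $\{0,1,\ldots,n-1\}^d$ efficiently from equivalence queries, where $d,k\ge 2$ are fixed. With $d(k-1)+1$ halfspaces, $O(\log n)$ queries and $poly(\log n)$ time suffice. With fewer than $\lfloor k/2\rfloor(d-1)$, the learner needs $\Omega(n)$ queries. The threshold is exactly $d+1$ for $k=2$ and exactly $k+1$ for $d=2$, and it remains $\Theta(dk)$ when membership queries are allowed. The algorithm rests on a centerpoint theorem for polytopes. We also prove that it is NP-complete, in dimension 25, to decide whether twelve given grid points form an intersection of two halfspaces. Proper exact learning is therefore hard in fixed dimension even when the convex hull of the target is known.

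## 1 Introduction

An intersection of $k$ halfspaces over $X_n^d=\{0,1,\ldots,n-1\}^d$ is computed by a network with $d$ discrete inputs, $k$ hidden threshold units and an AND gate. For $k=1$ and fixed $d$, Maass and Turán [20] learn it with $O(\log n)$ proper equivalence queries. For two halfplanes they show that $\Omega(n)$ such queries are necessary [19]. Hegedűs [15] obtained efficient algorithms for all fixed $d$ and $k$ by constructing the convex hull of the target with superset or disjointness queries.

That work leaves two questions. The first, raised in its closing section, is whether the standard equivalence queries become efficient once the hypothesis class is extended. The second comes from the form of its output, a list of vertices: can one recover the $k$ halfspaces? Both ask how many hidden units a learner needs in order to learn a network that has $k$ of them.

Let $\kappa(d,k)$ be the least $K$ such that intersections of $k$ halfspaces over $X_n^d$ can be learned with $poly(\log n)$ equivalence queries whose hypotheses are intersections of $K$ halfspaces. It is not obvious that any $K$ independent of $n$ will do. Our main result is that, for all $d,k\ge2$,

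$$\lfloor k/2\rfloor(d-1)\ \le\ \kappa(d,k)\ \le\ d(k-1)+1,\qquad \kappa(d,2)=d+1,\qquad \kappa(2,k)=k+1 .$$

The upper bounds are attained by a deterministic algorithm with $poly(\log n)$ running time and $O(\log n)$ queries, which is the optimal order. Below the lower bounds the number of queries jumps to $\Omega(n)$. In particular, the two planar classes shown to be hard in [19], pairs of halfplanes and rectangles in general position, become easy with three and five halfplanes, respectively. Membership queries reduce the threshold by at most an absolute constant factor.

The upper bound comes from a geometric theorem. For any finite collection of polytopes with $k$ vertices in $\mathbb R^d$, there is a polytope with $d(k-1)+1$ vertices that is central in every direction: a constant fraction of the collection extends at least as far, and a constant fraction extends at most as far. For $k=1$ this is the centerpoint theorem, apart from the value of the constant.

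The second question has a negative answer unless P = NP. Recognizing an intersection of two halfspaces from the vertices of its convex hull is NP-complete in dimension 25. It follows that none of the query types in [15] permits efficient proper learning. Finally, we treat growing $k$ with $O(k\log k)$ halfspaces. This gives a polynomial-time algorithm that learns all convex concepts in fixed dimension from proper equivalence queries.

Earlier positive results use other hypotheses or restrict the target. Ben-David, Bshouty and Kushilevitz [5] learn Boolean combinations of halfspaces in fixed dimension from equivalence queries in polynomial time. Hanneke, Livni and Moran [13] show, for general classes, that sparse majority votes of concepts suffice as hypotheses. In neither case need the hypotheses be convex. Bultman and Maass [8] learn planar objects with membership queries under conditions on their shape.

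On the negative side, the hardness theorem of Blum and Rivest [6] for two halfspaces needs an unbounded dimension. In fixed dimension, a fixed number of halfspaces can be fitted to an explicit sample in polynomial time. Describing a lattice polytope by few inequalities has also been studied over all of $\mathbb Z^d$, as relaxation complexity [16, 4, 3] and as polyhedral separability [12]. These works include algorithms in dimensions two and three. We borrow from them the use of excluded points whose midpoint lies in the convex hull of the target.

## 2 Preliminaries

We use Angluin's model of exact learning [1] and the class names of [15]. The class $k$-HALFSPACE$_n^d$ consists of the intersections of $X_n^d$ with at most $k$ closed halfspaces. The class POLYTOPE$_n^d$ consists of the sets $c$ with $\mathrm{CH}(c)\cap X_n^d=c$, where CH denotes the convex hull. Its members are represented by their vertices.

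An *equivalence query* proposes a hypothesis and, if the hypothesis is wrong, receives a point where it differs from the target $c_t$. A *membership query* asks for the label of a grid point. A learner *uses $K$ halfspaces* if its equivalence queries and its final hypothesis all lie in $K$-HALFSPACE$_n^d$. The lower bounds of Section 4 place no limit on running time. Hidden constants may depend on $d$ and, except in Section 6, on $k$.

We use the following standard facts (see [23]).

* Every finite multiset in $\mathbb R^d$ has a *centerpoint*: each closed halfspace containing this point contains at least a $1/(d+1)$ fraction of the multiset. For rational data in fixed dimension, a rational centerpoint can be computed in polynomial time.
* A family of $m$ affine functions on $\mathbb R^d$ has $O(m^d)$ sign patterns, which can be listed in polynomial time. If the functions are linear, it has $O(m^{d-1})$.
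* A set system of bounded VC dimension has $\eta$-approximations of bounded size for each fixed $\eta>0$.

We also use Lenstra's polynomial algorithm for integer programming in fixed dimension [17].

Our algorithms begin by querying the empty set. Unless this is the target, they obtain a positive example and move the origin there. Then each target halfspace can be written as $\{x: a\cdot x\le1\}$, with some room in the choice of $a$.

**Lemma 2.1.** *There is an integer $B=poly(n)$ such that, for every halfspace over the translated grid that contains the origin, the vectors $a$ representing it include a cube of side $1/B$ inside $[-B,B]^d$.*

**Proof:** By [20], the halfspace has the form $w\cdot x\le t$ with integers of magnitude $poly(n)$, and $t\ge0$. For $a=w/(t+1/2)$ we have $|a\cdot x-1|\ge1/(2t+1)$ at all integer points. A change of $1/poly(n)$ in $a$ therefore changes no label on the grid. ∎

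The next lemma is the density theorem for semialgebraic hypergraphs. Its version for multisets follows from the version for disjoint sets by adding a coordinate that $E$ ignores.

**Lemma 2.2.** [10, 11] *For every semialgebraic set $E\subseteq(\mathbb R^D)^N$ and every $\rho>0$ there is a $\delta>0$ with the following property. If $S$ is a finite multiset in $\mathbb R^D$ and at least $\rho|S|^N$ members of $S^N$ lie in $E$, then there are $C_1,\ldots,C_N\subseteq S$, each of size at least $\delta|S|$, with $C_1\times\cdots\times C_N\subseteq E$.*

**Lemma 2.3.** *Fix $D$. Suppose a probability density on $\mathbb R^D$ is given by its constant rational values on finitely many rational simplices with disjoint interiors. In time polynomial in the input size and $1/\eta$, one can compute a multiset of rational points whose frequency in every convex set is within $\eta$ of the probability of that set.*

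**Proof:** In a bounded region, the boundary of a convex set meets $O(m^{D-1})$ cells of a grid of mesh $1/m$. Hence the grid points in the standard simplex approximate the relative volume of every convex set with error $O(1/m)$. Map these points affinely into each given simplex, weight them by its probability, and round the weights to multiplicities. ∎

## 3 Learning with equivalence queries

Call $\theta=(a_1,\ldots,a_k)\in(\mathbb R^d)^k$ a *tuple*, and put $f_\theta(x)=\max_i a_i\cdot x$. For a finite set $G\subseteq\mathbb R^d$, put $f_G(x)=\max_{g\in G}g\cdot x$. These are the support functions of the corresponding convex hulls. The concept represented by $\theta$ is $\{x:f_\theta(x)\le1\}$.

For a single halfspace, a central point of the set of consistent weight vectors is a good hypothesis [20]. Taking a central point for each of $k$ halfspaces separately fails. A point can lie in all $k$ central halfspaces although almost every consistent tuple excludes it, with different tuples excluding it through different halfspaces. We need to control which halfspace is responsible.

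The *letter* of $\theta$ at $x$ is the least $i$ with $a_i\cdot x=f_\theta(x)$. A *word* of a sequence of tuples is the string of their letters at some $x\in\mathbb R^d$. A word *has $m$ switches* if there are positions

$$s_1<t_1<s_2<t_2<\cdots<s_m<t_m$$

such that the letters at $s_l$ and $t_l$ differ for every $l$. A sequence is *calm* if none of its words has $d$ switches.

The proof of the next lemma is a finite form of the argument that bounds alternation along indiscernible sequences in model theory [24].

**Lemma 3.1.** *For every $N$ there is an $N'$, depending only on $N,d,k$, such that every sequence of $N'$ tuples has a calm subsequence of length $N$.*

**Proof:** The word of $q$ tuples at $x$ is determined by the signs of $q\binom k2$ linear functions of $x$. So there are at most $Cq^{d-1}$ words, where $C=C(d,k)$. Fix $q$ with $2^q>Cq^{d-1}$ and put $m_0=k^2q$. Then fix $T\ge\max(N,2m_0)$ with $\binom Td>C(2T)^{d-1}$.

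Colour each subsequence of length at most $2m_0$ by its set of words. If $N'$ is large enough, Ramsey's theorem gives a subsequence of length $2T$ inside which this colour depends only on the length. Let $m$ be the largest number of switches in a word of this homogeneous sequence. It suffices to show that $m<d$.

Suppose $m\ge m_0$. Then some ordered pair $(i,j)$ of distinct letters forms $q$ switches of one word. Choosing one position from each of these switches, we see that every string in $\{i,j\}^q$ is a word of some subsequence of length $q$. By homogeneity, all $2^q$ strings are words of the first $q$ tuples. This contradicts the choice of $q$.

Suppose $d\le m<m_0$. Divide the positions into $T$ consecutive pairs. By homogeneity, for any $m$ of the pairs there is a word with different letters in each of them. By the maximality of $m$, this word has equal letters in every other pair. So there are at least $\binom Tm\ge\binom Td$ words, which contradicts the choice of $T$. ∎

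**Lemma 3.2.** *For every $N$ there is a $\delta=\delta(N,d,k)>0$ such that every finite multiset $S$ of tuples has submultisets $C_1,\ldots,C_N$, of a common size $\sigma\ge\delta|S|$, for which all sequences in $C_1\times\cdots\times C_N$ are calm.*

**Proof:** Draw $N'$ tuples independently and uniformly from $S$. One of the $\binom{N'}N$ subsequences of length $N$ is always calm. So a random member of $S^N$ is calm with probability at least $1/\binom{N'}N$. The calm sequences form a semialgebraic set by the Tarski–Seidenberg theorem. Apply Lemma 2.2 and trim the resulting multisets to equal size. ∎

We call the $C_s$ *clusters*. They need not be disjoint. We can now prove the centerpoint theorem for polytopes.

**Theorem 3.3.** *For all $d,k\ge1$ there is an $\varepsilon>0$ with the following property. For every nonempty finite multiset $S$ of tuples there is a set $G$ of at most $d(k-1)+1$ vectors such that, for every $x\in\mathbb R^d$,*

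*(i) at least $\varepsilon|S|$ tuples of $S$ satisfy $f_\theta(x)\ge f_G(x)$, and*

*(ii) at least $\varepsilon|S|$ tuples of $S$ satisfy $f_\theta(x)\le f_G(x)$.*

**Proof:** Put $K=d(k-1)+1$ and $M=k(d+1)$. Take $N=KM$ clusters of size $\sigma$ from Lemma 3.2, and divide them into $K$ consecutive blocks of $M$ clusters. Let $D_j$ be the union of the clusters in block $j$, with multiplicities added, so that $|D_j|=M\sigma$.

Let $i_j\in\{1,\ldots,k\}$ be congruent to $j$ modulo $k$. Let $g_j$ be a centerpoint of the $i_j$-th vectors of the tuples in $D_j$, and set $G=\{g_1,\ldots,g_K\}$. Every closed halfspace containing $g_j$ contains the $i_j$-th vectors of at least $M\sigma/(d+1)=k\sigma$ members of $D_j$.

We take $\varepsilon=\delta/M$. An element of $S$ occurs at most $M$ times in any $D_j$, so for each of (i) and (ii) it is enough to find $\sigma$ suitable members of one $D_j$. Fix $x$.

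For (i), choose $j$ with $g_j\cdot x=f_G(x)$. At least $k\sigma$ members of $D_j$ satisfy $f_\theta(x)\ge a_{i_j}\cdot x\ge f_G(x)$.

For (ii), let $D_j'$ consist of the members of $D_j$ with $a_{i_j}\cdot x\le g_j\cdot x$. Then $|D_j'|\ge k\sigma$. A member of $D_j'$ whose letter at $x$ is $i_j$ satisfies $f_\theta(x)\le f_G(x)$. So we are done if some $D_j'$ has $\sigma$ such members.

Suppose that none does. Then for each $j$, some letter $\ell_j\ne i_j$ occurs more than $\sigma$ times in $D_j'$. It therefore occurs in two different clusters of block $j$. Choose a sequence in $C_1\times\cdots\times C_N$ whose word at $x$ has two occurrences of $\ell_j$ in block $j$, for every $j$.

Any $k$ consecutive values $i_j$ include all the letters, so no $k$ consecutive values $\ell_j$ are equal. Since $K>d(k-1)$, there are at least $d$ indices $j$ with $\ell_j\ne\ell_{j+1}$. For each of them, pair the second chosen occurrence in block $j$ with the first in block $j+1$. This gives $d$ switches in a calm sequence, a contradiction. ∎

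Call $G$ an *$\varepsilon$-center* of $S$ if, at every $x\in\mathbb R^d$, the statement $f_\theta(x)\le1$ has the same truth value as $f_G(x)\le1$ for at least $\varepsilon|S|$ tuples of $S$. The set in Theorem 3.3 is an $\varepsilon$-center. In the plane a smaller one exists.

**Lemma 3.4.** *For $d=2$ and every $k$ there is an $\varepsilon>0$ such that every nonempty finite multiset of tuples has an $\varepsilon$-center with at most $k+1$ vectors.*

**Proof:** Take $N=3(k+1)$ clusters from Lemma 3.2. At any $x$, at most three clusters contain two different letters, since four such clusters would yield a word with two switches.

Let $g_{s,i}$ be a centerpoint of the $i$-th vectors in $C_s$, and let $P$ be the convex hull of the origin and all the $g_{s,i}$. Push each nonzero $g_{s,i}$ to the farthest point of $P$ on its ray from the origin. List the pushed points by polar angle, with multiplicity. Let $G$ consist of those in positions $1,\ 3k+1,\ 6k+1,\ldots$, or let $G=\{0\}$ if the list is empty. Then $|G|\le k+1$, and $G$ meets every cyclic interval of at least $3k$ entries.

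Fix $x$ and put $H=\{g:g\cdot x>1\}$. If $f_G(x)>1$, then $P$ meets $H$, so some $g_{s,i}$ lies in $H$. At least $\sigma/3$ tuples of $C_s$ then satisfy $f_\theta(x)>1$.

Now let $f_G(x)\le1$. A pushed point lies in $H$ exactly when its ray meets the convex set $P\cap H$. These points therefore form a cyclic interval, which misses $G$. Hence fewer than $3k$ of the $g_{s,i}$ lie in $H$. At least $3k$ clusters have a single letter at $x$. One of them, say $C_s$ with letter $i$, thus has $g_{s,i}\notin H$. At least $\sigma/3$ of its tuples satisfy $f_\theta(x)=a_i\cdot x\le1$. So $\varepsilon=\delta/3$ works. ∎

```
The LearnByCenters Algorithm
(1) query the empty set; stop if it is correct;
(2) move the origin to the counterexample;
(3) V ← the cube [−B,B]^(dk) of tuples;
(4) repeat
(5)    compute a sample S of bounded size that approximates V;
(6)    compute an ε-center G of S;
(7)    query { x : g·x ≤ 1 for all g in G };
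(8)    on a counterexample, delete from V the tuples that mislabel it
(9) until the query is correct.
```

Figure 1: *Learning an intersection of $k$ halfspaces from equivalence queries*

**Theorem 3.5.** *For any fixed $d,k\ge1$, the class $k$-HALFSPACE$_n^d$ is learnable deterministically in $poly(\log n)$ time with $O(\log n)$ equivalence queries, using $d(k-1)+1$ halfspaces. For $d=2$, it is so learnable using $k+1$ halfspaces.*

**Proof:** We analyse the algorithm in Figure 1, with $\varepsilon$ from Theorem 3.3 or Lemma 3.4. Put $R_x=\{\theta:f_\theta(x)\le1\}$. In line (5) we require that, for every $x$, the frequency of $R_x$ in $S$ be within $\varepsilon/2$ of its relative volume in $V$.

At a counterexample, at least an $\varepsilon$ fraction of $S$ agrees with the wrong hypothesis. So line (8) removes at least an $\varepsilon/2$ fraction of the volume of $V$. The volume starts at $(2B)^{dk}$, and by Lemma 2.1 it never falls below $B^{-dk}$. There are thus $O(\log n)$ rounds.

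For line (5), note that $V$ is a union of cells in an arrangement of $O(\log n)$ hyperplanes in $\mathbb R^{dk}$, with coefficients of $O(\log n)$ bits. Triangulate its full-dimensional cells. The sets $R_x$ are convex, so Lemma 2.3 gives a multiset of size $poly(\log n)$ with error $\varepsilon/4$. The sets $R_x$ have $O(m^d)$ traces on $m$ tuples, and hence bounded VC dimension. This multiset therefore has an $\varepsilon/4$-approximation $S$ of bounded size, which we find by exhaustive search.

For line (6), try each of the boundedly many choices of clusters in $S$. Carry out the construction of Theorem 3.3 or Lemma 3.4 with rational centerpoints. Test the result by listing the sign patterns of the functions $a\cdot x-1$, for all vectors $a$ occurring in $S$ or $G$. Some choice passes the test. All of this takes $poly(\log n)$ time. ∎

The order of the query bound is optimal. The class contains a chain of $n$ concepts, so $\Omega(\log n)$ queries are needed with any hypotheses [18].

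## 4 Lower bounds on the number of halfspaces

We use a form of Angluin's approximate fingerprints [2]. A *trap of strength $s$* for a class $C$ consists of sets $Y^+,Y^-\subseteq X_n^d$ and a random concept $c\in C$ such that

1. $c$ always contains $Y^+$;
2. each point of $Y^-$ lies in $c$ with probability $O(1/n)$;
3. no intersection of fewer than $s$ halfspaces contains $Y^+$ and avoids $Y^-$.

The trap is *total* if $Y^+\cup Y^-=X_n^d$. Throughout this section $n$ is sufficiently large.

**Lemma 4.1.** *If $C$ has a trap of strength $s$, then a learner using fewer than $s$ halfspaces needs $\Omega(n)$ equivalence queries. If the trap is total, it needs $\Omega(n)$ queries even when membership queries are allowed.*

**Proof:** Regard the final hypothesis as one more query. Answer each equivalence query with a point of $Y^+$ outside the hypothesis or a point of $Y^-$ inside it. For a total trap, answer membership queries by the label of the point in $Y^\pm$. Each answer contradicts $c$ with probability $O(1/n)$. So for $\Omega(n)$ steps some concept is consistent with all the answers. ∎

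**Lemma 4.2.** *(i) For $d\ge1$, the class $2$-HALFSPACE$_n^d$ has a trap of strength $d+1$.*

*(ii) For $k\ge3$, the class $k$-HALFSPACE$_n^2$ has a trap of strength $k+1$.*

**Proof:** Put the origin at a central grid point.

(i) Let $R=\lfloor(n-1)/2\rfloor$, let $Y^+=\{-1,0,1\}^d$, and let $Y^-$ consist of the grid points with $\|x\|_\infty=R$. The random concept is the slab $|\omega\cdot x|\le\sqrt d$, where $\omega$ is a uniformly random unit vector. Conditions 1 and 2 hold.

A polyhedron defined by $d$ inequalities has a nonzero recession direction $v$, which we scale so that $\|v\|_\infty=R$. If the polyhedron contains $Y^+$, it contains $v+[-1,1]^d$. Rounding $v$ gives a point of $Y^-$ in it.

(ii) Put $r=n/10$ and $R=r/\cos(\pi/k)\le2r$. Let $Y^+$ consist of the grid points of norm at most $r$, and $Y^-$ of those of norm at least $R-7$. The random concept is a uniformly rotated regular $k$-gon of inradius $r$. A point of $Y^-$ lies in it only if its direction is within an angle $O(1/n)$ of a vertex. This gives condition 2.

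Suppose an intersection $P$ of $k$ halfplanes contains $Y^+$. Then it contains the disc of radius $r-2$. Some direction makes an angle of at least $\pi/k$ with all $k$ outer normals. In that direction $P$ contains a point $v$ of norm $(r-2)/\cos(\pi/k)\ge R-4$. By convexity, $P$ contains the unit disc centered at $\bigl(1-\frac1{r-2}\bigr)v$. This center has norm at least $R-6$, so the disc contains a point of $Y^-$. ∎

The next construction places several concepts side by side so that no halfspace can serve two of them. Write $X_n^d=X_n^2\times X_n^{d-2}$. For $j=1,\ldots,q$ put

$$v_j=(2j,2j^2),\qquad \phi_j(u)=u_2-2ju_1+2j^2,$$

so that $\phi_j(v_l)=2(j-l)^2$. For $c_1,\ldots,c_q\subseteq X_n^{d-2}$, let $\langle c_1,\ldots,c_q\rangle$ be the set of grid points $(u,z)$ such that, for every $j$, either $\phi_j(u)>0$, or $\phi_j(u)=0$ and $z\in c_j$.

**Lemma 4.3.** *Let $n>2q^2$.*

*(i) If each $c_j$ is an intersection of $k_j\ge1$ halfspaces, then $\langle c_1,\ldots,c_q\rangle$ is an intersection of $\sum k_j$ halfspaces.*

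*(ii) Suppose $h\in K$-HALFSPACE$_n^d$ contains all grid points at which every $\phi_j$ is positive. Then the sections $\{z:(v_j,z)\in h\}$ are intersections of $K_j$ halfspaces, for some numbers $K_j$ with $\sum K_j\le K$.*

**Proof:** (i) Replace each inequality $g(z)\ge0$ defining $c_j$ by $g(z)+L\phi_j(u)\ge0$, with $L$ large.

(ii) For $j\ne l$, the midpoint $v$ of $v_j$ and $v_l$ is a grid point at which every $\phi_i$ is positive. So every halfspace of $h$ contains $\{v\}\times[0,n-1]^{d-2}$. If a halfspace excluded a grid point over $v_j$ and one over $v_l$, it would exclude their midpoint, which lies in this set. Each halfspace therefore affects at most one section. ∎

Consequently, a trap of strength $s$ for $2$-HALFSPACE$_n^{d-2}$ gives a trap of strength $qs$ for $2q$-HALFSPACE$_n^d$. To obtain it, apply the map $c\mapsto\langle c,\ldots,c\rangle$ to the random concept, to $Y^+$, and to the complement of $Y^-$. A total trap remains total.

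**Theorem 4.4.** *Fix $d,k\ge2$. A learner for $k$-HALFSPACE$_n^d$ that uses $K$ halfspaces needs $\Omega(n)$ equivalence queries in each of the following cases:*

* *$K\le d$;*
* *$K<\lfloor k/2\rfloor(d-1)$;*
* *$d=2$ and $K\le k$.*

**Proof:** The first and third cases follow from Lemmas 4.1 and 4.2. The second is contained in the third when $d=2$. For $d\ge3$, take $\lfloor k/2\rfloor$ copies of the trap of Lemma 4.2(i) in dimension $d-2$. ∎

Theorems 3.5 and 4.4 give the bounds on $\kappa(d,k)$ stated in the introduction.

These traps are not total, and membership queries at the remaining points can reveal the target quickly. We remove such points by confining the concept to a small part of the grid. Two halfspaces can do this in addition to their other work.

**Lemma 4.5.** *Let $Z$ be the finite set of nonnegative integer solutions of a system in $m$ variables, consisting of linear equations and $r$ linear inequalities with integer coefficients. Let $d\ge m+r$, and let $\psi$ append to a point its $r$ slacks and $d-m-r$ zeros. Suppose $\psi(Z)\subseteq X_n^d$, and let $c\subseteq Z$.*

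*(i) If $\psi(c)\in K$-HALFSPACE$_n^d$, then $c$ is the intersection of $Z$ with $K$ halfspaces.*

*(ii) For $K=2$ the converse holds.*

**Proof:** Part (i) holds because $\psi$ is affine and injective.

For (ii), note that $\psi(Z)$ is the set of grid points where certain integer affine functions $\xi_1,\ldots,\xi_s$ all vanish. For a large integer $L$, the single function $\xi=\sum L^i\xi_i$ vanishes at exactly these grid points. If $g_1\ge0$ and $g_2\ge0$ define $c$ within $Z$, then $g_1+L'\xi\ge0$ and $g_2-L'\xi\ge0$ define $\psi(c)$ for large $L'$. ∎

**Theorem 4.6.** *Fix $d\ge18$ and $k\ge2$. A learner for $k$-HALFSPACE$_n^d$ that uses fewer than $\lfloor k/2\rfloor(d-2)/15$ halfspaces needs $\Omega(n)$ equivalence and membership queries in total.*

**Proof:** For each $m\ge1$ we construct a total trap of strength $m+1$ for two halfspaces in every dimension at least $15m+1$. The theorem follows by taking $m=\lfloor(d-3)/15\rfloor$ and $\lfloor k/2\rfloor$ copies.

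Let $\pi_1,\ldots,\pi_{2m}$ be the functions $\pm y_i$ on $\mathbb R^m$. Let $F_j$ be the facet $\pi_j(y)=R$ of the cube $[-R,R]^m$, where $R=\Theta(n)$ is an integer small enough for all the slacks below to fit in the grid. The variables are $u,u'\in\mathbb Z_{\ge0}^{2m}$, $\rho\in\mathbb Z_{\ge0}$ and $y\in\mathbb Z^m$. We store each $y_i$ as $y_i+R$. Impose $\sum u_j=\sum u'_j=1$ and, for all $i$ and $j$,

$$|y_i|\le1+(R-1)\rho,\qquad |y_i|\le1+(R-1)(2-\rho),$$

$$\rho\le2\Bigl(2-u_j-\sum_{l>j}u'_l\Bigr),\qquad 2-\rho\le2\Bigl(2-u_j-\sum_{l<j}u'_l\Bigr),$$

$$R-\pi_j(y)\le2R(2-u_j-u'_j).$$

There are $5m+1$ variables and $10m$ inequalities. Write $e_j$ for the unit vectors. The solution set $Z$ has two parts:

* $Z^+$ consists of the points $(e_j,e_l,0,y)$ and $(e_l,e_j,2,y)$ with $j<l$ and $y\in\{-1,0,1\}^m$;
* $Z^-$ consists of the points $(e_j,e_j,1,y)$ with $y\in F_j\cap\mathbb Z^m$.

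Let $Y^+=\psi(Z^+)$, and let $Y^-$ be the rest of the grid. The random concept is the image under $\psi$ of $Z\cap\{|\omega\cdot y|\le\sqrt m\}$, for a uniformly random unit vector $\omega$. It lies in the class by Lemma 4.5(ii), and conditions 1 and 2 hold.

By Lemma 4.5(i), it remains to show that $m$ halfspaces cannot cut $Z^+$ out of $Z$. Suppose they do. Let $U_i$ be the set of points on the boundary of $[-R,R]^m$ within $\ell_\infty$-distance $1/2$ of the $y$-part of some point of $Z^-$ excluded by the $i$-th halfspace. These $m$ closed sets cover the boundary. By the Lusternik–Schnirelmann form of the Borsuk–Ulam theorem, one of them contains two antipodal points.

So one halfspace excludes two points $(e_j,e_j,1,y)$ and $(e_l,e_l,1,y')$ with $\|y+y'\|_\infty\le1$. We have $j\ne l$, since otherwise $\pi_j(y+y')=2R$. Say $j<l$, and put $\bar y=(y+y')/2$. The midpoint of the two excluded points is also the midpoint of $(e_j,e_l,0,\bar y)$ and $(e_l,e_j,2,\bar y)$. Both of these lie in $\mathrm{CH}(Z^+)$, a contradiction. ∎

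For $2\le d<18$, a learner needs $k$ halfspaces merely to represent $\langle\emptyset,\ldots,\emptyset\rangle$ with $q=k$. So the threshold with membership queries is $\Theta(dk)$, with absolute constants, for all $d,k\ge2$.

## 5 Recovering halfspaces from the convex hull

Superset queries remove the information-theoretic obstacle of Section 4, since they find the convex hull of the target [15]. We now show that a computational obstacle remains. The reason is that fitting two halfspaces between grid points can express the multiplication of integers.

Manders and Adleman [21] proved that the following problem is NP-complete: given positive integers $a,b,\gamma$, is there an integer $z$ with $1\le z<\gamma$ and $z^2\equiv a\pmod b$? We may assume $\gamma\ge2$. Define the integers

$$E=\gamma^3+a\gamma,\qquad Q=b(2E+\gamma),\qquad N=\frac{Q^3-aQ}{b},\qquad x_0=Q-\gamma+1 .$$

They satisfy $N\ge Q>x_0>2bE$.

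**Lemma 5.1.** *The instance $(a,b,\gamma)$ is solvable if and only if there are integers $x,y$ with $x_0\le x<Q$ and $|N-xy|<E$.*

**Proof:** Write $x=Q-z$, so that $1\le z<\gamma$. For every integer $y$,

$$b(N-xy)=x\,(Q^2+Qz+z^2-a-by)+(z^3-az),$$

and $|z^3-az|<E$. Recall that $b$ divides $Q$. If $z^2\equiv a\pmod b$, some $y$ makes the first bracket zero, and then $|N-xy|<E$. Otherwise that bracket is a nonzero integer for every $y$, and $b|N-xy|>x-E>bE$. ∎

**Theorem 5.2.** *For any fixed $d\ge25$, it is NP-complete to decide whether a concept in POLYTOPE$_n^d$ belongs to $2$-HALFSPACE$_n^d$, given $n$ and the vertices in binary. This holds even for concepts with twelve points.*

**Proof:** For membership in NP, guess two inequalities with coefficients of magnitude $poly(n)$. Check that the given vertices satisfy them. Then use Lenstra's algorithm to check that no grid point satisfying them violates an inequality of the convex hull.

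For hardness, put $M=N+E$. We use nonnegative integer variables $u,u'\in\mathbb Z^4$ and $t\in\mathbb Z^2$, with

$$\sum u_j=\sum u'_l=1,\qquad t_1+t_2\le M(u_1+u_2).$$

Write $[j,l,t]$ for the point $(e_j,e_l,t)$, and $T_{jl}$ for the set of values of $t$ allowed with $(e_j,e_l)$. For $j\in\{3,4\}$ we have $T_{jl}=\{0\}$. For $j\in\{1,2\}$ we add the following conditions.

| $(j,l)$ | condition | $T_{jl}$ |
|---|---|---|
| $(1,1)$ | $t_2\le0,\ x_0\le t_1\le Q$ | $\{(x,0):x_0\le x\le Q\}$ |
| $(1,3)$ | $t_1+Qt_2=Q$ | $\{(0,1),(Q,0)\}$ |
| $(1,4)$ | $t_1+(x_0-1)t_2=x_0$ | $\{(1,1),(x_0,0)\}$ |
| $(2,2)$ | $t_1\le0,\ t_2\ge1$ | $\{(0,y):1\le y\le M\}$ |
| $(2,3)$ | $t_1\ge M$ | $\{(M,0)\}$ |
| $(2,4)$ | $t_1+Mt_2=M+N-E$ | $\{(N-E,1)\}$ |
| $(1,2)$ and $(2,1)$ | $1\le0$ | $\emptyset$ |

A condition $g(t)\le0$ for the pair $(j,l)$ is imposed as $g(t)\le L(2-u_j-u'_l)$, where $L$ bounds $|g|$ on $[0,M]^2$. An equation counts as two such conditions. In total there are 10 variables and 15 inequalities.

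Let $Z$ be the solution set, and let $c$ consist of its twelve points with $j\ne l$. Take $\psi$ from Lemma 4.5 and an $n$ of polynomial length with $\psi(Z)\subseteq X_n^d$. No convex combination of points of $c$ has $u=u'=e_j$, so $\psi(c)\in$ POLYTOPE$_n^d$. All twelve points are vertices, since at most two of them share a pair $(j,l)$. By Lemma 4.5, it suffices to show that two halfspaces cut $c$ out of $Z$ exactly when the integers of Lemma 5.1 exist.

*From halfspaces to integers.* Let $h,h'$ be affine functions that are nonnegative on $c$, with one of them negative at each other point of $Z$. We say that a function *cuts* the points where it is negative. We use the identity

$$[j,j,t]+[l,l,0]-[j,l,o]-[l,j,0]=(0,0,t-o).$$

For $l\in\{3,4\}$ and $j\ne l$ it gives the following rule.

> (∗) If one of the two functions cuts both $[l,l,0]$ and $[j,j,t]$, then its vector $w$ of coefficients of $t$ satisfies $w\cdot(t-o)<0$ for all $o\in T_{jl}$.

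In particular, neither function cuts both $[3,3,0]$ and $[4,4,0]$. Say $h$ cuts the first and $h'$ the second. By (∗), $h$ does not cut $[1,1,(Q,0)]$ and $h'$ does not cut $[1,1,(x_0,0)]$.

Let $x$ be the largest integer in $[x_0,Q]$ such that $h$ cuts $[1,1,(x,0)]$. Then $x_0\le x<Q$, and $h'$ cuts $[1,1,(x+1,0)]$. It follows that $h$ increases with $t_1$ and $h'$ decreases with it. After scaling, their coefficient vectors are $(1,\lambda)$ and $(-1,-\lambda')$. Rule (∗), with $o=(0,1)$ for $h$ and $o=(1,1)$ for $h'$, gives

$$\lambda'<x<\lambda .$$

Let $y$ be the largest integer with $xy<M$, so that $0\le y<M$. Since $\lambda(y+1)>M$, rule (∗) shows that $h$ does not cut $[2,2,(0,y+1)]$. So $h'$ cuts it, and (∗) gives $\lambda'y>N-E$. Hence $N-E<xy<N+E$.

*From integers to halfspaces.* Let $x,y$ be as in Lemma 5.1. Choose $\lambda,\lambda'$ with $x-1<\lambda'<x<\lambda<x+1$, so close to $x$ that $\lambda y<M$ and $\lambda'y>N-E$. For a small $\eta>0$ and a large $\Gamma$, put

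$$h=t_1+\lambda t_2+(\eta-\lambda)u_1+(\eta-M)u_2-\eta u'_3+\Gamma(u_4+u'_4),$$

$$h'=-t_1-\lambda't_2+(\eta+1+\lambda')u_1+(\eta+N-E+\lambda')u_2-\eta u'_4+\Gamma(u_3+u'_3).$$

The function $h$ is positive at the points of $c$ with an index 4 and at $[1,3,(Q,0)]$, and zero at the other points of $c$. It cuts $[3,3,0]$, the points $[1,1,(t_1,0)]$ with $t_1\le x$, and the points $[2,2,(0,t_2)]$ with $t_2\le y$.

The function $h'$ is positive at the points of $c$ with an index 3 and at $[1,4,(x_0,0)]$, and zero at the other points of $c$. It cuts $[4,4,0]$, the points $[1,1,(t_1,0)]$ with $t_1\ge x+1$, and the points $[2,2,(0,t_2)]$ with $t_2\ge y+1$.

Together they cut exactly $Z\setminus c$. ∎

**Corollary 5.3.** *Fix $d\ge27$ and $k\ge2$. Unless P = NP, no $poly(\log n)$-time algorithm learns $k$-HALFSPACE$_n^d$ and outputs a list of fewer than $\lfloor3k/2\rfloor$ defining halfspaces. This holds even if the algorithm may use membership and optimization queries, as well as equivalence, superset and disjointness queries about arbitrary polyhedra given by inequalities or by vertices.*

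**Proof:** Let $c$ be the concept of Theorem 5.2 in dimension $d-2$, with $n>2k^2$. Form $c^*=\langle c,\ldots,c\rangle$ from $\lfloor k/2\rfloor$ copies, with one further entry $\emptyset$ if $k$ is odd. By Lemma 4.3, $c^*$ is an intersection of $k$ halfspaces if the instance is solvable, and otherwise needs at least $\lfloor3k/2\rfloor$.

In both cases $c^*$ is a known Boolean combination of boundedly many halfspaces. Lenstra's algorithm therefore answers each of the listed queries in polynomial time. Run the learner on $c^*$ for its time bound. Accept if it outputs fewer than $\lfloor3k/2\rfloor$ halfspaces and they define $c^*$. ∎

Conversely, equivalence queries can be answered from a list of vertices. So Theorem 3.5 converts the output of the algorithms in [15] into $d(k-1)+1$ halfspaces in polynomial time.

## 6 Related results

The constants in Theorem 3.5 come from Ramsey's theorem and grow very quickly with $k$. An extra logarithmic factor in the number of halfspaces gives polynomial dependence on $k$. We use the reweighting method of Littlestone [18], Clarkson [9], and Brönnimann and Goodrich [7]. We choose the net among centerpoints, so that positive counterexamples also make progress.

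**Theorem 6.1.** *For any fixed $d\ge2$ and all $k\ge2$, the class $k$-HALFSPACE$_n^d$ is learnable in $poly(k,\log n)$ time with $O(k^d\log n)$ equivalence queries, using $O(k\log k)$ halfspaces.*

**Proof:** Move the origin to a positive example. Maintain a measure $\mu$ on $[-B,B]^d$, initially the volume, and write $W$ for its total mass. Put $H_x=\{a:a\cdot x>1\}$. After a negative counterexample $x$, double the density on $H_x$. After a positive one, set it to zero there.

Let $r=Ck^d$ for a large integer $C=C(d)$, and let $\eta=1/(2(d+1)r)$. In each round, Lemma 2.3 gives a multiset $S$ that approximates $\mu/W$ with error $\eta$. We may assume that $r$ divides $|S|$. By Matoušek's partition theorem [22], $S$ can be divided in polynomial time into classes of sizes between $|S|/r$ and $2|S|/r$, so that every halfspace splits $O(r^{1-1/d})$ classes. Take a centerpoint of each class. There are at most $r$ of them.

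Suppose $\mu(H_x)\ge W/(2k)$. For large $C$, the halfspace $H_x$ then contains whole classes of total size at least $|S|/(4k)$, and hence at least $r/(8k)$ centerpoints. Halfspaces have $O(r^d)$ traces on the centerpoints. The greedy algorithm thus finds a set $G$ of $O(k\log k)$ centerpoints that meets every trace of size at least $r/(8k)$. Query $\{x:f_G(x)\le1\}$.

For a negative counterexample, $H_x$ misses $G$, so $\mu(H_x)<W/(2k)$. For a positive one, $H_x$ contains a centerpoint and hence at least $2\eta|S|$ points of $S$, so $\mu(H_x)\ge\eta W$.

The $k$ cubes given by Lemma 2.1 for the target never lose mass, and each negative counterexample doubles the mass of one of them. After $s$ negative and $t$ positive counterexamples,

$$B^{-d}\,2^{s/k}\ \le\ W\ \le\ (2B)^d\,e^{s/(2k)-\eta t}.$$

Since $\ln2>1/2$, we get $s=O(k\log n)$ and $t=O(k^d\log n)$. The density is constant on the cells of an arrangement of $s+t$ hyperplanes, so each round takes polynomial time. ∎

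**Corollary 6.2.** *For any fixed $d\ge2$, the class POLYTOPE$_n^d$ is learnable from proper equivalence queries in $poly(m,\log n)$ time, where $m$ is the number of vertices of the target.*

**Proof:** The target is an intersection of $O(m^{\lfloor d/2\rfloor})$ halfspaces. Run the algorithm above for $k=2,4,8,\ldots$, abandoning a run when it exceeds its query bound or when $W=0$. In fixed dimension, the vertices of the integer hull of each hypothesis can be listed in polynomial time [14]. ∎

In [15], this conclusion was obtained for equivalence queries only on the Boolean cube. Larger $n$ required superset or disjointness queries.

## 7 Discussion and open problems

For an AND of $k$ threshold units with $d$ discrete inputs, efficient learning from counterexamples within the same architecture requires widening the hidden layer by a factor of order $d$, and this factor suffices. It does not depend on the precision $n$ of the inputs.

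We have not determined $\kappa(d,k)$ exactly when $d,k\ge3$. For large $d$ and $k$ our bounds differ by a factor of about two. The planar case shows that $d(k-1)+1$ is not always the answer. It would also be useful to prove Theorem 3.3 with $1/\varepsilon$ polynomial in $k$.

When the convex hull is known, the gap is wider. In dimension at least 27, finding fewer than $\lfloor3k/2\rfloor$ halfspaces is NP-hard, while $d(k-1)+1$ can be found in polynomial time. Is there an efficient approximation whose factor does not depend on $d$? Finally, we have not tried to minimize the dimension in Theorem 5.2, and we do not know whether the problem is already hard for $d=3$.
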